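\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{mechanism}{Mechanism}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\bar{\mathcal{R}}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bg}{\boldsymbol{s}}
\newcommand{\nul}{\varnothing}

\title{Exactly Truthful and Budget-Balanced Network Utility Maximization When Every Type Is Common}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In network utility maximization (NUM) with strategic agents, charging shadow prices and refunding the revenue is efficient, individually rational and strongly budget balanced, but only approximately truthful. For $I$ agents and finitely many types, Zhang and Vasal stated an $\mathcal{O}(1/I^2)$ bound on the gain from misreporting. We show that a different payment rule makes the gain exactly zero. For any $K$ types with nondecreasing concave utilities and convex, monitorable resource usage, our mechanism is efficient, dominant-strategy incentive compatible, individually rational and never in deficit. Its payments sum to zero whenever each type is reported by at least $(K+1)^2+2$ agents. This threshold requires no smoothness and is independent of the utilities and of the number of resources. If allocations are interior and curvature lies between $\mu$ and $L$, the payments sum to zero at every report profile once $I\ge 36KL/\mu+2$. For fixed $L/\mu\ge3$, the linear dependence on $K$ is optimal. Without curvature bounds, no population size guarantees balance at every profile, even for four types. The payments are computed from at most $(K+1)^6$ NUM solutions, however large $I$ is.
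\end{abstract}

\section{Introduction}

\subsection{Motivations}
Network utility maximization (NUM) divides bandwidth, storage and other resources so that the total utility of the users is as large as possible \cite{Kelly}. The users know their own utilities and the designer does not, so payments are needed to obtain honest reports.

The Vickrey--Clarke--Groves (VCG) mechanism \cite{Vickrey,Clarke,Groves} makes honesty a dominant strategy, but it takes money out of the system. When the users own the network jointly, that money is a loss to them. Charging shadow prices and refunding the revenue equally avoids the loss, but a user can then profit by moving the prices.

Zhang and Vasal \cite{ZV} studied the second option for a finite set of types. Their main quantitative theorem bounds the gain from misreporting by $\mathcal{O}(1/I^2)$, where $I$ is the number of agents, when utilities are smooth and every type has a positive share of the population. We ask whether any gain has to be tolerated. On rich type spaces it does, because efficiency, dominant strategies and exact balance are generally incompatible \cite{GL,Walker,HW}. We show that in a network with finitely many types, each of them sufficiently common, it does not.

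\subsection{Solution Approach}
With finitely many types, the incentive constraints leave some freedom in the payments. We use this freedom two agents at a time. Fixing all other reports, we seek truthful payoffs for the pair that add up to zero. Averaging over pairs gives a balanced mechanism. Including a null type, which stands for absence, makes it individually rational.

The problem for a pair is solvable if a graph on $(K+1)^2$ nodes has no negative cycle, where $K$ is the number of types. We test a cycle with the two shadow price vectors that produce its largest duality gap. The cycle gains that gap once. Each arc loses only one agent's share of it, because agents of the same type contribute equally to a duality gap. With enough agents of each type, the gain covers the losses.

\subsection{Contributions}
All results concern the static model with $K$ types, concave utilities and monitorable influence.
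\begin{itemize}
\item \textit{Exact Incentive Compatibility.} We give an efficient, individually rational mechanism with no deficit and no gain from misreporting. It is exactly balanced whenever each type is reported at least $(K+1)^2+2$ times (Theorem~\ref{T1}). The smoothness and slope assumptions of \cite{ZV} are not used.
\item \textit{Balance at Every Profile.} With interior allocations and curvature between $\mu$ and $L$, the same mechanism is exactly balanced at all profiles when $I\ge36KL/\mu+2$, even if some types are rare or absent (Theorem~\ref{T2}).
\item \textit{Limits.} With $L/\mu=3$ and $K>40I$, efficiency and balance at every profile can force a gain of order $1/I^2$. Without curvature bounds, they can force a positive gain for $K=4$ and any $I\ge4$. Groves payments cannot deliver either positive result (Theorem~\ref{T3}).
\end{itemize}
These gains have a computational cost. Our payments use solutions of neighboring NUM problems, so the mechanism is not superimposable in the sense of \cite{ZV}. The number of such problems is bounded independently of $I$.

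Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:mech} constructs the mechanism. Section~\ref{sec:all} treats balance at every profile, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

On smoothly connected type spaces, every efficient dominant-strategy mechanism is a Groves mechanism \cite{Holmstrom}. Such mechanisms can be balanced only in special cases, such as quadratic utilities \cite{GrovesLoeb} and linear queueing costs \cite{Suijs}, where welfare is itself built from pairwise terms. Ohseto \cite{Ohseto} showed that, for one indivisible good, impossibility persists on some sufficiently large finite domains. Theorem~\ref{T3}(a) is a quantitative result of that kind, and its proof uses Walker's alternating sum \cite{Walker}. General positive results relax something: they use Bayesian incentives \cite{AGV}, leave a surplus \cite{GC,Moulin,TVBS}, or give up exact efficiency \cite{NS}.

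In large markets, gains from manipulation vanish asymptotically under various conditions \cite{RP,AB,Watt}, recently including finite-type combinatorial assignment \cite{EEV}. There are also strategy-proof mechanisms that approximate competitive outcomes \cite{CH,Kov}. For ordinal assignment without money, truthfulness becomes exact beyond a market size that depends on the gaps between utility values \cite{KM,Nguyen}. Our thresholds involve no such gap, so types may be arbitrarily close and their demand curves may cross. We know of no earlier result giving exact efficiency, dominant strategies, individual rationality and exact balance for general concave utilities under a condition on type counts alone.

The description of incentive constraints by cycles and potentials is standard \cite{Rochet,Vohra}. Kinoshita, Osogami and Miyaguchi \cite{KOM} and Prasad, Balcan and Sandholm \cite{PBS} use it to find the largest payments that implement an efficient allocation. We use payments of that kind as a fallback. Their graphs describe one agent at a time, whereas ours couples two agents through the budget.

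\section{System Model and Problem Formulation}\label{sec:model}

We first recall the model of \cite{ZV} and rewrite it in terms of quotas. We then state the design goals and the benchmark.

\subsection{System Model}

\subsubsection{Agents and Resources}
There are $I\ge4$ agents and $N$ resources, with capacity vector $C\in\mathbb{R}_{>0}^N$. Put $c=C/I$. Each agent has a private type $a=(\theta,\zeta)$ in a known finite set $\R=\mathcal{T}\times\mathcal{Z}$, and $K=|\R|$. An allocation $x\in\mathbb{R}_+^N$ gives it utility $U(\theta,x)$, where $U(\theta,\cdot)$ is continuous, nondecreasing and concave, and $U(\theta,0)=0$. Its payoff is its utility minus its payment.

The allocation exerts an influence $f_\zeta(x)=(f_{\zeta,n}(x_n))_n$ on the resources. Each $f_{\zeta,n}$ is strictly increasing and convex, with $f_{\zeta,n}(0)=0$. Feasibility means $\sum_i f_{\zeta_i}(x_i)\le C$. As in \cite{ZV,ZH}, we assume the following throughout.

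\begin{assumption}[Monitorable Influence]\label{A1}
The designer observes $f_{\zeta_i}(x_i)$ once the allocation has been made.
\end{assumption}

\subsubsection{Quotas}
For $a=(\theta,\zeta)$, the value of an influence quota $y\in\mathbb{R}_+^N$ is
\[
v_a(y)=U(\theta,f_\zeta^{-1}(y)).
\]
Each $f_{\zeta,n}^{-1}$ is increasing and concave. Hence $v_a$ is continuous, nondecreasing and concave, and $v_a(0)=0$.

A mechanism maps reports $\br\in\R^I$ to quotas $y_i(\br)$, whose sum is at most $C$, and payments $h_i(\br)$. An agent reporting $(\tilde\theta,\tilde\zeta)$ receives $x_i=f_{\tilde\zeta}^{-1}(y_i(\br))$. If its observed influence exceeds its quota in some coordinate, it is also fined $\max_a v_a(C)$, which is at least its utility. The utility of a type-$a$ agent, net of any fine, is therefore at most $v_a(y_i(\br))$. A truthful agent is never fined and obtains exactly this amount.

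\subsection{Problem Formulation}
Add a null type $\nul$ with $v_\nul\equiv0$, and put $\Rb=\R\cup\{\nul\}$. For $\br\in\Rb^I$, the NUM problem is
\begin{equation}\label{NUM}
W(\br)=\max\Big\{\sum_i v_{r_i}(y_i):\ y_i\ge0,\ \sum_i y_i\le C\Big\}.
\end{equation}
By concavity, some solution gives equal quotas to equal types and zero to null agents. Fix one for each vector of type counts, and denote it by $(y_i(\br))_i$.

For a price vector $q\ge0$ and $0\le y\le C$, define
\begin{align*}
g_a(q)&=\max_{0\le y'\le C}\{v_a(y')-q\cdot y'\},\\
D_a(y,q)&=g_a(q)-v_a(y)+q\cdot y\ \ge0 .
\end{align*}
The duality gap of $q$ at $\br$ is
\begin{align}
G(\br,q)&=q\cdot C+\sum_i g_{r_i}(q)-W(\br)\label{gap1}\\
&=q\cdot\Big(C-\sum_i y_i(\br)\Big)+\sum_i D_{r_i}(y_i(\br),q).\label{gap2}
\end{align}
Every term in \eqref{gap2} is nonnegative. Slater's condition holds, so there are shadow prices $p(\br)\ge0$ with $G(\br,p(\br))=0$.

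We want the following properties.
\begin{itemize}
\item (P1) \textit{Efficiency}: the quotas solve \eqref{NUM} for all $\br\in\R^I$.
\item (P2) \textit{Dominant-Strategy Incentive Compatibility (DSIC)}: no agent gains by misreporting, whatever the others report. If the gain is at most $\epsilon$, we say $\epsilon$-DSIC.
\item (P3) \textit{Individual Rationality (IR)}: a truthful agent has a nonnegative payoff, whatever the others report.
\item (P4) \textit{Weak Budget Balance}: $\sum_i h_i(\br)\ge0$ for all $\br\in\R^I$.
\end{itemize}
The mechanism is \textit{strongly balanced at $\br$} if $\sum_i h_i(\br)=0$. Fines arise only after a misreport and are not counted in these sums. For $\epsilon$-DSIC it suffices that, for all $i$, $\br_{-i}$ and $a,a'\in\R$,
\begin{multline}\label{IC}
v_a(y_i(a,\br_{-i}))-h_i(a,\br_{-i})+\epsilon\\
\ge v_a(y_i(a',\br_{-i}))-h_i(a',\br_{-i}).
\end{multline}
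When $|\mathcal{Z}|=1$, this condition is also necessary.

\subsection{The Large-Scale VCG Mechanism}\label{sec:bench}
The Large-Scale VCG Mechanism of \cite{ZV} allocates efficiently, uses no fines, and charges $p(\br)\cdot(f_{\zeta_i}(x_i)-\beta c)$ for some $\beta\in[0,1]$. Under truthful reports it is strongly balanced for $\beta=1$. Suppose that all type shares $\rho_a$ are positive, that $f'_{\zeta,n}\ge L_f>0$, and that $U(\theta,\cdot)$ is strictly concave and $L_\theta$-smooth. With capacities taken per agent, as in that mechanism's allocation problem, \cite[Theorem~1]{ZV} asserts $\epsilon$-DSIC for
\begin{equation}\label{ZVbound}
\epsilon=\frac{2}{I^2}\,\frac{|\mathcal{Z}|\sum_\theta L_\theta\sum_n c_n^2}{L_f^2\min_a\rho_a^4}.
\end{equation}

This statement needs a correction when $\zeta$ can be misreported. Let $N=1$, $c=9/2$, $U(\theta,x)=\theta\log(1+x)$ and $f_\zeta(x)=\zeta x$, with the four types in $\{1,2\}^2$ equally common. Demand at price $p$ is $\theta/(\zeta p)-1$, and the truthful price is $1/4$. If a type-$(2,2)$ agent reports $(1,1)$, the price becomes
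\[
p'=\frac{3/2-1/I}{6-1/I}\le\frac14-\frac1{8I}.
\]
The agent receives its true demand at $p'$, so it does at least as well as by keeping $x=3$ at that price. Its gain is at least $(1/4-p')(6-\beta c)\ge3/(16I)$.

Proposition~\ref{P3} below recovers the rate $1/I^2$ using quotas and a curvature assumption. None of our results relies on \eqref{ZVbound}.

\section{Exact Large-Scale Mechanism Design}\label{sec:mech}

This section reduces budget balance to a problem for two agents, defines the mechanism and states the main theorem.

\subsection{Truthful Payoff Functions}
We design payoffs first and derive payments from them.

\begin{definition}
A function $u:\Rb\to\mathbb{R}$ is \emph{truthful at} $\br_{-i}\in\Rb^{I-1}$ if, for all $a,a'\in\Rb$ and with $y'=y_i(a',\br_{-i})$,
\begin{equation}\label{truth}
u(a)-u(a')\ge v_a(y')-v_{a'}(y').
\end{equation}
\end{definition}
The payment $h_i=v_{r_i}(y_i(\br))-u(r_i)$ then satisfies \eqref{IC} with $\epsilon=0$. The definition depends on $\br_{-i}$ only through its type counts.

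\begin{lemma}\label{L1}
Fix $\br_{-i}$.
\begin{enumerate}
\item[(a)] Convex combinations of truthful functions are truthful, and every truthful $u$ satisfies $u(a)\ge u(\nul)$.
\item[(b)] The function $W(\cdot,\br_{-i})$ is truthful.
\item[(c)] There is a pointwise least nonnegative truthful function $\underline u_i(\cdot,\br_{-i})$, and $\underline u_i(\br)\le v_{r_i}(y_i(\br))$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) follows from the linearity of \eqref{truth} and from the case $a'=\nul$. Part (b) holds because the solution for $(a',\br_{-i})$ is feasible for $(a,\br_{-i})$.

For (c), the VCG payoff $W(\cdot,\br_{-i})-W(\nul,\br_{-i})$ is truthful and nonnegative. It is at most $v_{r_i}(y_i(\br))$, since the other agents can keep their quotas when $i$ leaves. The pointwise infimum of all nonnegative truthful functions again satisfies \eqref{truth}.
\end{IEEEproof}

\subsection{Balancing One Pair at a Time}
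A \textit{background} is a list $\bg\in\R^{I-2}$. Deleting agents $i$ and $j$ from $\br\in\R^I$ leaves the background $\br_{-ij}$.

\begin{definition}
A \emph{pair rule} for $\bg$ is a function $\psi:\Rb^2\to\mathbb{R}$ such that $\psi(a,b)=-\psi(b,a)$ and, for every $b\in\Rb$, the function $\psi(\cdot,b)$ is truthful at $(b,\bg)$. A profile $\br\in\R^I$ is \emph{balanceable} if every $\br_{-ij}$ has a pair rule.
\end{definition}

Whenever a pair rule exists, fix one, $\psi_{\bg}$, depending only on the type counts of $\bg$. For balanceable $\br$ and $a\in\Rb$, define
\begin{equation}\label{ustar}
u_i^*(a,\br_{-i})=\frac1I\Big[W(a,\br_{-i})+\sum_{j\ne i}\psi_{\br_{-ij}}(a,r_j)\Big].
\end{equation}

\begin{proposition}\label{P1}
If $\br$ is balanceable, then each $u_i^*(\cdot,\br_{-i})$ is nonnegative and truthful at $\br_{-i}$, and $\sum_i u_i^*(\br)=W(\br)$.
\end{proposition}

\begin{IEEEproof}
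The function \eqref{ustar} is an average of $I$ truthful functions. In $\sum_i u_i^*(\br)$, the pair terms cancel by antisymmetry.

By Lemma~\ref{L1}(a), it remains to show that $u_i^*(\nul,\br_{-i})\ge0$. Let $\psi=\psi_{\br_{-ij}}$, and apply \eqref{truth} to $\psi(\cdot,\nul)$ with $a=\nul$ and $a'=r_j$. The quota $y'$ is then $y_j(\nul,\br_{-i})$, which agent $j$ receives when $i$ is null. Since $\psi(\nul,\nul)=0$,
\[
\psi(\nul,r_j)=\psi(\nul,\nul)-\psi(r_j,\nul)\ge-v_{r_j}(y_j(\nul,\br_{-i})).
\]
The right-hand sides sum over $j\ne i$ to $-W(\nul,\br_{-i})$.
\end{IEEEproof}

To find pair rules, we use the \textit{pair graph} of $\bg$. Its nodes are the pairs $t=(a_t,b_t)\in\Rb^2$. Let $y_t$ and $z_t$ be the quotas of the first two agents at the profile $(a_t,b_t,\bg)$, and let $p_t$ be its shadow price vector. There is an arc $t\to t'$ whenever $t$ and $t'$ differ in exactly one coordinate. Its weight is
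\begin{multline}\label{weight}
w(t,t')=\big[v_{a_{t'}}(y_{t'})-v_{a_t}(y_{t'})\big]\\
+\big[v_{b_t}(z_t)-v_{b_{t'}}(z_t)\big].
\end{multline}
On each arc, at least one of the two brackets is zero.

\begin{lemma}\label{L2}
A background has a pair rule if and only if its pair graph has no simple directed cycle of negative weight.
\end{lemma}

\begin{IEEEproof}
A finite weighted digraph has no negative simple cycle if and only if it has a potential, that is, a function $\varphi$ with $\varphi(t')-\varphi(t)\le w(t,t')$ on all arcs \cite{Vohra}. Here the arcs that change the first coordinate say that $\varphi(\cdot,b)$ is truthful at $(b,\bg)$. The other arcs say that $-\varphi(a,\cdot)$ is truthful at $(a,\bg)$. So every pair rule is a potential. Conversely, if $\varphi$ is a potential, then $\frac12[\varphi(a,b)-\varphi(b,a)]$ is a pair rule by Lemma~\ref{L1}(a).
\end{IEEEproof}

\subsection{The Pairwise Balanced Mechanism}

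\begin{mechanism}[Pairwise Balanced Mechanism]\label{M1}
\leavevmode
\begin{itemize}
\item Message Space: agent $i$ reports $r_i\in\R$.
\item Allocation Outcome: agent $i$ receives the quota $y_i(\br)$.
\item Payment: let $u_i=u_i^*$ if $(a,\br_{-i})$ is balanceable for every $a\in\R$, and let $u_i=\underline u_i$ otherwise. Agent $i$ pays
\[
h_i(\br)=v_{r_i}(y_i(\br))-u_i(\br).
\]
\end{itemize}
\end{mechanism}

\begin{proposition}\label{P2}
Mechanism~\ref{M1} satisfies (P1)--(P4). It is strongly balanced at $\br$ if every profile in $\R^I$ that differs from $\br$ in at most one report is balanceable.
\end{proposition}

\begin{IEEEproof}
(P1) holds by construction. The choice between $u_i^*$ and $\underline u_i$ depends only on $\br_{-i}$, and both are truthful and nonnegative. This gives (P2) and (P3).

If $\br$ is not balanceable, every agent gets $\underline u_i$, so each payment is nonnegative by Lemma~\ref{L1}(c). If $\br$ is balanceable, then $\underline u_i(\br)\le u_i^*(\br)$ for all $i$ by minimality. Hence
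\[
\sum_i h_i(\br)\ge W(\br)-\sum_i u_i^*(\br)=0 .
\]
This proves (P4). Under the stated condition every agent gets $u_i^*$, and equality holds.
\end{IEEEproof}

The payments use \eqref{NUM} only at profiles that differ from $\br$ in at most three entries. Up to relabeling agents, there are at most $(K+1)^6$ of these. The remaining work consists of shortest-path computations on graphs with at most $(K+1)^2$ nodes.

\subsection{Exact Balance When Every Type Is Common}
The central step is that pair rules exist once each type has enough copies.

\begin{lemma}\label{L3}
If each type in $\R$ occurs at least $(K+1)^2-1$ times in $\bg$, then $\bg$ has a pair rule.
\end{lemma}

The proof is in Appendix~\ref{App1}.

\begin{theorem}\label{T1}
In every network of Section~\ref{sec:model}, Mechanism~\ref{M1} is efficient, DSIC, IR and weakly budget balanced. It is strongly balanced at every profile whose reported type shares satisfy
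\begin{equation}\label{threshold}
I\min_{a\in\R}\rho_a\ge(K+1)^2+2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Changing one report and deleting two agents leaves at least $(K+1)^2-1$ agents of each type. Apply Lemma~\ref{L3} and Proposition~\ref{P2}.
\end{IEEEproof}

For fixed positive type shares, the bound \eqref{ZVbound} is thus replaced by $\epsilon=0$, with efficiency, IR and strong balance intact, from an explicit population size onward. Only strong balance uses \eqref{threshold}. The incentive guarantee holds against all reports of the other agents.

\section{Budget Balance at Every Profile}\label{sec:all}

We now allow rare and absent types. We first give a sufficient condition and then show what cannot be improved.

\subsection{Networks with Bounded Curvature}

\begin{assumption}[Interior Quotas and Bounded Curvature]\label{A2}
There are $0<\mu\le L$ and a box $\mathcal{B}=[B_0,B]^N$ with $B_0>0$ such that:
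\begin{enumerate}
\item[(a)] at every profile with at most two null agents, the quotas of all non-null agents lie in $\mathcal{B}$;
\item[(b)] for each $a\in\R$, $v_a$ is $\mu$-strongly concave on $[0,2B]^N$ and twice continuously differentiable near $\mathcal{B}$, and the eigenvalues of $-\nabla^2v_a$ on $\mathcal{B}$ are at most $L$.
\end{enumerate}
\end{assumption}

For example, take the $\alpha$-fair values $v_a(y)=\sum_n\gamma_{a,n}y_n^{1-\alpha}$, with $\alpha\in(0,1)$ and $c$ fixed and with weights in a fixed compact subset of $(0,\infty)$. Resource $n$ is divided in proportion to $\gamma_{a,n}^{1/\alpha}$, so the assumption holds with constants independent of $I$ and $K$.

\begin{theorem}\label{T2}
If Assumption~\ref{A2} holds and
\[
I\ge36KL/\mu+2,
\]
then Mechanism~\ref{M1} is efficient, DSIC, IR and strongly balanced at every profile.
\end{theorem}

The proof, in Appendix~\ref{App2}, combines Young's point-removal argument \cite{Young} with Hardy's inequality.

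For arbitrary $K$, shadow prices with enforced quotas attain the rate stated in \cite{ZV}. The argument is a standard price-impact estimate (compare \cite{Watt}), which we include in Appendix~\ref{App2} for comparison with the lower bound.

\begin{proposition}\label{P3}
Under Assumption~\ref{A2}, the quotas $y_i(\br)$ with payments $p(\br)\cdot(y_i(\br)-c)$ are efficient, IR, strongly balanced at every profile, and $\epsilon$-DSIC for
\[
\epsilon=\frac{NB^2L^2}{2\mu(I-1)^2}.
\]
\end{proposition}

\subsection{Limits of Exact Balance}
An efficient mechanism is a \textit{Groves mechanism} if $W(\br)$ minus the truthful payoff of agent $i$ never depends on $r_i$.

\begin{theorem}\label{T3}
For every $I\ge4$ there are networks with $N=|\mathcal{Z}|=1$, $f(x)=x$ and strictly concave utilities that have the following properties. The networks depend on $I$.
\begin{enumerate}
\item[(a)] For any given $K>40I$, the network has $K$ types and satisfies Assumption~\ref{A2} with $\mu=1$, $L=3$ and $\mathcal{B}=[1,5]$. Every efficient $\epsilon$-DSIC mechanism that is strongly balanced at all profiles has $\epsilon\ge3/(1600I^2)$.
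\item[(b)] The network has two types and satisfies Assumption~\ref{A2} with the same constants. No Groves mechanism is strongly balanced at all profiles. If $I$ is large enough, no Groves mechanism has the properties in Theorem~\ref{T1}.
\item[(c)] The network has four types, and no efficient DSIC mechanism is strongly balanced at all profiles.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{App3}. Consider the single-resource networks with the constants of part (a), and the best worst-case $\epsilon$ that an efficient, everywhere balanced mechanism can guarantee on them. It is $0$ when $K\le(I-2)/108$, and it is $\Theta(1/I^2)$ when $K>40I$. So the threshold in Theorem~\ref{T2} has the right order in $K$. Part (c) shows that \eqref{threshold} cannot be replaced by a lower bound on $I$ that depends on $K$ alone.

\section{Conclusion}\label{sec:concl}
For concave NUM with $K$ types and monitorable influence, efficiency, dominant strategies and individual rationality are compatible with exact budget balance once each type has about $K^2$ agents. With interior quotas and a bounded curvature ratio, a population linear in $K$ gives balance at every profile, and this order is optimal. We do not know whether the quadratic count in \eqref{threshold} can be lowered, or whether the results extend to the superimposable and dynamic settings of \cite{ZV}.

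\appendices

\section{Proof of Lemma \ref{L3}}\label{App1}
Put $M=(K+1)^2$. Fix a simple directed cycle in the pair graph, with $\ell\le M$ arcs. By Lemma~\ref{L2}, it suffices to show that its weight is nonnegative. Write $G_t(q)=G((a_t,b_t,\bg),q)$, and let
\[
G^*=\max_{t,t'}G_t(p_{t'})\ge0,
\]
where $t$ and $t'$ range over the nodes of the cycle.

\textit{Step 1: the loss on one arc.}
Let $q$ and $q'$ be the price vectors of any two nodes of the cycle. If $a_t\ne\nul$, then at least $M$ agents at node $t$ have type $a_t$, and all of them have quota $y_t$. So the term $D_{a_t}(y_t,q)$ occurs at least $M$ times in \eqref{gap2}. If $a_t=\nul$, this term is zero. The same applies to the second agent. Hence, at every node of the cycle,
\begin{equation}\label{share}
D_{a_t}(y_t,q)\le G^*/M,\qquad D_{b_t}(z_t,q')\le G^*/M .
\end{equation}
For any types $a,a'$ and any quota $y$,
\begin{align*}
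v_a(y)-v_{a'}(y)&=g_a(q)-g_{a'}(q)-D_a(y,q)+D_{a'}(y,q)\\
&\ge g_a(q)-g_{a'}(q)-D_a(y,q).
\end{align*}
Apply this to the first bracket of \eqref{weight} with price $q$ if the arc changes the first coordinate. Otherwise apply it to the second bracket with price $q'$. With
\[
F_{q,q'}(t)=g_{a_t}(q)-g_{b_t}(q'),
\]
the bounds \eqref{share} give, on every arc of the cycle,
\begin{equation}\label{arc}
w(t,t')\ge F_{q,q'}(t')-F_{q,q'}(t)-G^*/M .
\end{equation}

\textit{Step 2: the gain around the cycle.}
If $G^*=0$, summing \eqref{arc} finishes the proof. Otherwise choose nodes $t_0,t_1$ with $G_{t_1}(p_{t_0})=G^*$. They are distinct. Put $q=p_{t_0}$ and $q'=p_{t_1}$.

Use \eqref{arc} with $F_{q,q'}$ on the path from $t_0$ to $t_1$, and with $F_{q',q}$ on the path from $t_1$ back to $t_0$. Both sums telescope. With $\Phi=F_{q,q'}-F_{q',q}$, the weight of the cycle is at least
\[
\Phi(t_1)-\Phi(t_0)-\ell G^*/M .
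\]
Now
\[
\Phi(t)=g_{a_t}(q)+g_{b_t}(q)-g_{a_t}(q')-g_{b_t}(q').
\]
All nodes have the same background. By \eqref{gap1}, $\Phi(t)$ therefore differs from $G_t(q)-G_t(q')$ by a constant independent of $t$. Since $G_{t_0}(q)=G_{t_1}(q')=0$,
\[
\Phi(t_1)-\Phi(t_0)=G_{t_1}(q)+G_{t_0}(q')\ge G^* .
\]
The weight is thus at least $G^*(1-\ell/M)\ge0$. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{T2} and Proposition \ref{P3}}\label{App2}

\subsection{Price Estimates}
All profiles in this appendix have at most two null agents, and norms are Euclidean. Since $I\ge4$, at least two agents have quotas in $\mathcal{B}$. Every non-null quota is therefore interior to $[0,C]$. By \eqref{gap2} it maximizes $v_a(y)-p\cdot y$ on that box, where $p$ is the shadow price vector. Hence $\nabla v_a(y)=p$.

If an agent of type $a\in\Rb$ has quota $y$ at price $p$, then for all $y'\in[0,B]^N$,
\begin{equation}\label{strong}
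v_a(y)-v_a(y')\ge p\cdot(y-y')+\tfrac\mu2\|y-y'\|^2 .
\end{equation}
For $a\ne\nul$ this is strong concavity. For $a=\nul$, take a non-null agent of the same profile, with type $b$ and quota $z$. Monotonicity and strong concavity give
\[
0\le v_b(z+y')-v_b(z)\le p\cdot y'-\tfrac\mu2\|y'\|^2,
\]
which is \eqref{strong}. This also shows that every coordinate of $p$ is positive, so by \eqref{gap2} all capacity is used.

Suppose a non-null type $a$ has quotas $y,y'$ in two profiles with prices $p,p'$. Then $p'-p=H(y-y')$, where $H$ is the average of $-\nabla^2v_a$ along the segment from $y'$ to $y$. This matrix is symmetric with eigenvalues in $[\mu,L]$. Hence
\begin{align}
\|y-y'\|&\le\|p-p'\|/\mu,\label{lip}\\
(p'-p)\cdot(y-y')&\ge\|p-p'\|^2/L.\label{coco}
\end{align}
Now suppose that $m$ non-null agents have the same reports in both profiles, and that the remaining agents hold total quotas $S$ and $S'$. Summing \eqref{coco} over the $m$ agents gives $(p'-p)\cdot(S'-S)\ge m\|p-p'\|^2/L$. Therefore
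\begin{equation}\label{impact}
\|p-p'\|\le\frac Lm\|S-S'\| .
\end{equation}

\subsection{Proof of Theorem \ref{T2}}
By Lemma~\ref{L2} and Proposition~\ref{P2}, it suffices to show that no pair graph has a negative cycle. Fix a background and a cycle, and index the nodes of the cycle by $t\in\mathbb{Z}/\ell\mathbb{Z}$. Put
\[
\lambda=\frac{L}{I-2},\qquad d(t,t')=\|y_t-y_{t'}\|+\|z_t-z_{t'}\| .
\]
By hypothesis $K\lambda\le\mu/36$, and by \eqref{impact},
\begin{equation}\label{pd}
\|p_t-p_{t'}\|\le\lambda\,d(t,t').
\end{equation}
Call the $2\ell$ numbers $\|y_{t+1}-y_t\|$ and $\|z_{t+1}-z_t\|$ the \textit{increments}, and let $E$ be the sum of their squares.

After reindexing, the weight of the cycle is
\[
\sum_t\big[v_{a_t}(y_t)-v_{a_t}(y_{t+1})+v_{b_{t+1}}(z_{t+1})-v_{b_{t+1}}(z_t)\big].
\]
By \eqref{strong}, this is at least $\frac\mu2E+\sum_t\sigma(t,t+1)$, where
\[
\sigma(t,t')=p_t\cdot(y_t-y_{t'})+p_{t'}\cdot(z_{t'}-z_t).
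\]
We show that $|\sum_t\sigma(t,t+1)|\le\frac\mu2E$.

\textit{Step 1: the diameter of a subpath.}
Let $J$ be a subpath of the cycle. Let $\omega$ be the largest value of $d$ between two of its nodes. Let $T$ be the sum of its $2K$ largest increments, or of all of them if there are fewer.

Take $t$ before $t'$ in $J$. Starting at $t$, jump to the last node, no later than $t'$, with the same first coordinate as the current node. If this is not $t'$, follow one arc and repeat. The first coordinates of successive jumps are all different. So at most $K$ arcs are followed, and at most $K$ jumps have a non-null type.

A null jump does not change $y$. By \eqref{lip} and \eqref{pd}, any other jump changes it by at most $\lambda\omega/\mu$. Thus $\|y_t-y_{t'}\|$ is at most $K\lambda\omega/\mu$ plus a sum of at most $K$ distinct $y$-increments of $J$. The same argument applies to $z$. It follows that $\omega\le T+2K\lambda\omega/\mu\le T+\omega/18$, so
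\begin{equation}\label{diam}
\omega\le\tfrac{18}{17}T .
\end{equation}

\textit{Step 2: inscribed polygons.}
Sort all the increments in decreasing order and split them into consecutive blocks of size $2K$, padding with zeros. Let $A_1,A_2,\dots$ be the block sums, and put $\bar A_k=\frac1k\sum_{j\le k}A_j$. The Cauchy--Schwarz inequality gives $\sum_jA_j^2\le2KE$.

Any $k\ge2$ nodes of the cycle, in cyclic order, form a polygon and cut the cycle into $k$ subpaths with disjoint arcs. By \eqref{diam}, the $d$-perimeter of the polygon is at most $\frac{18}{17}k\bar A_k$. So at some vertex the two adjacent sides have average length at most $\frac{18}{17}\bar A_k$. Their product is then at most $(\frac{18}{17}\bar A_k)^2$.

\textit{Step 3: removing vertices.}
Deleting a vertex $t'$ that lies between $t$ and $t''$ decreases the sum of $\sigma$ around the polygon by
\[
(p_{t'}-p_t)\cdot(y_{t'}-y_{t''})+(p_{t'}-p_{t''})\cdot(z_{t'}-z_t).
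\]
By \eqref{pd}, this has absolute value at most $2\lambda\,d(t,t')\,d(t',t'')$.

Start with all $\ell$ nodes, and repeatedly delete a vertex given by Step 2. When one vertex $t$ remains, the sum is $\sigma(t,t)=0$. Hardy's inequality \cite[Theorem~326]{HLP} states that $\sum_k\bar A_k^2\le4\sum_jA_j^2$ for every nonnegative sequence $(A_j)$. Hence
\begin{align*}
\Big|\sum_t\sigma(t,t+1)\Big|&\le2\lambda\big(\tfrac{18}{17}\big)^2\sum_{k\ge2}\bar A_k^2\\
&\le16\big(\tfrac{18}{17}\big)^2K\lambda E\le\tfrac{144}{289}\,\mu E\le\tfrac\mu2E .
\end{align*}
The cycle has nonnegative weight. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{P3}}
All capacity is used, so the payments sum to zero and $c\in\mathcal{B}$. A truthful agent of type $a$ obtains $g_a(p)+p\cdot c\ge0$.

Let a misreport change its quota and the price from $(y,p)$ to $(y',p')$, and put $\delta=\|y-y'\|$. By \eqref{strong}, and by \eqref{impact} with $m=I-1$, the gain is at most
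\[
(p-p')\cdot(y'-c)-\frac\mu2\delta^2\le\frac{L\sqrt N B}{I-1}\,\delta-\frac\mu2\delta^2 .
\]
Maximizing over $\delta$ gives the bound. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T3}}\label{App3}
Each function below is specified on an interval. It is continued to the right as a differentiable, increasing and strictly concave function. Efficient quotas are therefore unique.

\subsection{Part (a)}
Let $C=2I$ and $k=40I$. Let $\R$ be any $K$-element subset of $[0,1]$ that contains $0,1/k,\dots,1$. Define
\begin{align*}
\phi(x)&=23x-x^2+\frac{\cos(\pi Ix)}{\pi^2I^2},\quad -1\le x\le11,\\
v_a(y)&=\phi(y-a)-\phi(-a).
\end{align*}
On this interval $0<\phi'\le26$ and $1\le-\phi''\le3$. With $m\ge I-2$ non-null agents, equating marginal utilities gives
\[
y_i=r_i+\frac1m\Big(2I-\sum_{j:\,r_j\ne\nul}r_j\Big)\in[1,5].
\]
So Assumption~\ref{A2} holds with the stated constants.

For a function $Q$ of the profile, put
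\[
\Lambda(Q)=2^{-I}\sum_{\br\in\{0,1\}^I}(-1)^{\sum_ir_i}Q(\br).
\]
At a profile in $\{0,1\}^I$ with $j$ ones,
\[
W=I\phi(2-j/I)-j\phi(-1)-(I-j)\phi(0).
\]
This is a quadratic polynomial in $j$ plus $(-1)^j/(\pi^2I)$. Since $I>2$, $\Lambda$ annihilates the polynomial, and
\begin{equation}\label{walker}
(I-1)\Lambda(W)=\frac{I-1}{\pi^2I}\ge\frac3{40}.
\end{equation}

Consider an efficient $\epsilon$-DSIC mechanism with truthful payoffs $u_i$. Fix $\br_{-i}$ and grid types $a$ and $a'=a+1/k$. Their quotas $y,y'$ satisfy $0\le y'-y\le1/k$. The function $\Delta=v_{a'}-v_a$ has $0\le\Delta'\le3/k$ on $[1,5]$. By \eqref{IC},
\[
\Delta(y)-\epsilon\le u_i(a',\br_{-i})-u_i(a,\br_{-i})\le\Delta(y')+\epsilon .
\]
By Lemma~\ref{L1}(b), $W$ satisfies the same bounds with $\epsilon=0$. So one grid step changes $W-u_i$ by at most $3/k^2+\epsilon$ in absolute value. Sum over the $k$ steps from $0$ to $1$, and pair the profiles that differ only in coordinate $i$. This gives
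\[
|\Lambda(W-u_i)|\le\tfrac12(3/k+k\epsilon).
\]
Strong balance means that $\sum_i(W-u_i)=(I-1)W$. With \eqref{walker}, we obtain
\[
\frac3{40}\le\frac I2\Big(\frac3k+k\epsilon\Big)=\frac3{80}+20I^2\epsilon .
\]
Hence $\epsilon\ge3/(1600I^2)$. \hfill$\blacksquare$

\subsection{Part (b)}
Keep only the types $0$ and $1$ of the network above. The budget surplus of an efficient mechanism is
\[
\Sigma=\sum_i h_i=\sum_i(W-u_i)-(I-1)W .
\]
For a Groves mechanism, $\Lambda(W-u_i)=0$. Then \eqref{walker} gives $|\Lambda(\Sigma)|\ge3/40$, so $\Sigma$ is not identically zero.

Suppose the mechanism has the properties in Theorem~\ref{T1}. IR and weak balance give $0\le\Sigma\le W\le52I$. Also $\Sigma=0$ unless some type is reported at most $10$ times, which happens at $\mathcal{O}(I^{10})$ profiles. Thus $|\Lambda(\Sigma)|=\mathcal{O}(I^{11}2^{-I})$, a contradiction for large $I$. \hfill$\blacksquare$

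\subsection{Part (c)}
Let $C=I+1$ and $\R=\{1,2,3,4\}$. For $\eta\in(0,1)$, put $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(\eta^2,\eta,1,2)$ and
\[
v_a(y)=3y-\frac{\kappa_a}2\big[(y-1)^2-1\big],\qquad0\le y\le2 .
\]
The efficient quotas are $y_i=1+e_i(\br)$, where $e_i(\br)=\kappa_{r_i}^{-1}/\sum_j\kappa_{r_j}^{-1}$. Put $\tau_i=h_i-3(y_i-c)$. Strong balance and DSIC become $\sum_i\tau_i(\br)=0$ and
\begin{multline}\label{sys}
\tau_i(a,\br_{-i})-\tau_i(a',\br_{-i})\\
\le\frac{\kappa_a}2\big[e_i(a',\br_{-i})^2-e_i(a,\br_{-i})^2\big].
\end{multline}

Suppose this system is feasible for every $\eta$. Only its right-hand sides depend on $\eta$. They are bounded rational functions of $\eta$, so they converge as $\eta\to0$. The right-hand sides for which a fixed finite linear system is feasible form a polyhedral cone, which is closed. So the limiting system has a solution $\tau$. By averaging over permutations of the agents, we may assume that agents with equal reports have equal $\tau_i$.

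In the limit, the right-hand side of \eqref{sys} is zero for $a\in\{1,2\}$. So both reports $1$ and $2$ minimize $\tau_i(\cdot,\br_{-i})$. If $\br_{-i}$ contains a $1$, then $e_i(a,\br_{-i})\to0$ for $a\in\{2,3,4\}$. Taking $a\in\{3,4\}$ and $a'=2$ in \eqref{sys} then shows that $\tau_i(\cdot,\br_{-i})$ is constant.

We claim that all $\tau_i(\br)$ vanish whenever $\br$ contains a $1$. We use induction on the number of reports other than $1$. Any agent $j$ with $r_j\ne1$ has $\tau_j(\br)=\tau_j(1,\br_{-j})=0$, by constancy and the induction hypothesis. The remaining agents have equal values that sum to zero, so these vanish too. The last step also covers the base case.

It follows that $\tau_i(\br)\ge\tau_i(1,\br_{-i})=0$ at every profile, and balance forces $\tau\equiv0$. But for $a=3$, $a'=4$ and $\br_{-i}=(3,\dots,3)$, the right-hand side of \eqref{sys} is
\[
\tfrac12\big[(2I-1)^{-2}-I^{-2}\big]<0 .
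\]
This is a contradiction, so the system is infeasible for some $\eta$. \hfill$\blacksquare$

\end{document}
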